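# Community Detection via Designed Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Yun and Proutiere (2014), communities are inferred from a budget of noisy observations of node pairs, which are drawn either uniformly at random or adaptively. We ask which pairs should be observed when all of them must be chosen in advance. We answer this for any number of balanced communities when each observation is weak, among all designs that do not spend a constant share of the per-node budget on a single pair. The smallest achievable proportion of misclassified nodes is the value of an explicit variational problem. A spatially coupled design approaches it in polynomial time at every budget. For two communities, a union of at most two bipartite designs suffices. There is a critical budget, between two and four times the Kesten–Stigum threshold, such that uniform sampling is optimal if and only if the budget is at least critical. Relative to the best design, adaptivity never saves more than a factor four for two communities.

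## 1 Introduction

When interactions between nodes are costly to measure, community detection involves two decisions: which pairs to observe, and how to cluster the outcomes. Yun and Proutiere (2014) studied both for $n$ nodes and $T$ observations. An observation is positive with probability $p$ inside a community and $q<p$ across communities. They compared uniform sampling with an adaptive scheme, inspired by spatial coupling, which first classifies a small reference kernel. In their experiments, this scheme recovers structure at budgets where uniform sampling recovers nothing.

Uniform sampling is only one way of choosing the pairs in advance. A survey or a batch of crowdsourcing tasks can follow any pattern, even if it cannot react to the answers. What is the best pattern? Because the nodes are exchangeable, one might expect that they should be treated alike. We show that, for two communities, this is true above a critical budget and false below it.

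**Contributions.** We consider $K$ balanced communities with $q/p\to1$. The budget is measured by a number $\lambda$, normalized so that the Kesten–Stigum threshold of uniform sampling is $\lambda=1$. We allow every design that observes each pair $o(T/n)$ times. This includes every design without repeated pairs.

*a. Fundamental limit.* We define a function $\varepsilon^\star(\lambda)$ by a variational problem that does not involve $n$. No design and no clustering algorithm achieve a smaller error (Theorem 1).

*b. Two communities.* For $K=2$, the optimum is approached by splitting the nodes into at most two groups and sampling a bipartite graph in each (Theorem 2). There is a $\lambda_c\in(2,4)$ such that uniform sampling is optimal exactly when $\lambda\ge\lambda_c$ (Theorem 3). The gain below $\lambda_c$ can be large. At $\lambda=1$, uniform sampling misclassifies half of the nodes, while $\varepsilon^\star(1)<0.24$. Any error reached adaptively with budget $\lambda$ can be approached non-adaptively with budget $4\lambda$ (Corollary 4).

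*c. An optimal algorithm.* For all $K$ and $\lambda$, a spatially coupled design and a polynomial-time algorithm come arbitrarily close to $\varepsilon^\star(\lambda)$ (Theorem 5). The design problem therefore has no statistical–computational gap.

**Related work.** When the error tends to zero, its optimal exponent is known for uniform and for adaptive sampling (Yun and Proutiere, 2016, 2019). Basu et al. (2026) compare uniform and adaptive vertex queries for exact recovery. These results do not determine the best constant error.

At constant error, sharp results concern a prescribed sampling pattern. Deshpande et al. (2017) and Lelarge and Miolane (2019) treat the uniform pattern. Reeves (2020) and Guionnet et al. (2022) treat inhomogeneous models with block or regular profiles. Barbier et al. (2018) show that spatial coupling lets the state evolution of message passing reach the information-theoretic threshold of the uniform rank-one model. El Alaoui and Montanari (2019) show that amenable graphs have no computational gap when a few labels are revealed. To our knowledge, the optimum over designs has not been determined before. The closest analogue is the optimization of irregular codes (Luby et al., 2001).

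Our proofs borrow several ideas. The lower bound uses adaptive interpolation (Barbier and Macris, 2019; Reeves, 2020), a covering argument in the spirit of Basak and Mukherjee (2017), the cavity method, and the monotonicity argument of Topkis (1978). The algorithm uses the kernel of Yun and Proutiere (2014) and the potential method for coupled recursions (Yedla et al., 2012; Kudekar et al., 2015).

## 2 Models and Objectives

The number $K\ge2$ is fixed. The labels $\sigma_v$ of the $n$ nodes are independent and uniform on $\{1,\dots,K\}$. Observations are independent given the labels, and $p,q$ are known. Set
$$\bar p=q+\frac{p-q}{K},\qquad s=\frac{(p-q)^2}{K^2\bar p(1-\bar p)}.$$
Throughout, as $n\to\infty$,
$$q/p\to1,\qquad \limsup p<1,\qquad 2Ts/n\to\lambda\in(0,\infty).$$
Interactions may be dense or sparse, and $T$ may be smaller or larger than $n^2$. We write $\varepsilon^\pi(n,T)$ for the proportion of nodes misclassified by a procedure $\pi$, minimized over permutations of the labels.

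### 2.1 Sampling strategies

A *design* specifies the number $N_{vw}$ of observations of each pair, with total at most $T$. It may be random, but it is chosen without seeing labels or outcomes. It is *diffuse* if $s\max N_{vw}\to0$ in probability. Since $s\to0$, every design without repeated pairs is diffuse. So is uniform sampling, with or without replacement.

### 2.2 Sampling plans

Choose $u_1,\dots,u_K\in\mathbb R^{K-1}$ with $u_k\cdot u_l=K\mathbf 1_{k=l}-1$, and put $X_v=u_{\sigma_v}$. Then $X_v$ is centered with identity covariance.

Suppose that one such vector $X$ is observed through $W=xX+\sqrt x\,Z$, with $Z$ standard Gaussian. Its posterior mean is
$$M(W)=\frac{\sum_k u_ke^{u_k\cdot W}}{\sum_k e^{u_k\cdot W}}.$$
Let $\mathcal E(x)$ be the smallest probability of guessing $X$ wrongly, and let $F(x)=\mathbb E|M(W)|^2/(K-1)$. By symmetry, $\mathbb E[MM^\top]=\mathbb E[MX^\top]=F(x)I$.

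The function $\mathcal E$ decreases continuously from $1-1/K$ to $0$. The function $F$ maps $[0,\infty)$ onto $[0,1)$ and has a positive continuous derivative. Put $G=F^{-1}$ and $\Gamma(y)=\int_0^yG$.

**Definition.** A *plan* consists of finitely many classes $i$, with proportions $\rho_i>0$ summing to one, symmetric weights $\tau_{ij}\ge0$, reference weights $b_i\ge0$, and levels $y_i\in[0,1)$. It is *feasible* if
$$\Psi(z)\le\Psi(y)\quad\text{for all }0\le z\le y,\qquad 
\Psi(z)=\frac12\sum_{i,j}\tau_{ij}z_iz_j+\sum_i\rho_i\big(b_iz_i-\Gamma(z_i)\big).\tag{1}$$
Vector inequalities are coordinatewise. The *cost* of the plan is $\sum_{i,j}\tau_{ij}+2\sum_i\rho_ib_i$, and its *error* is $\sum_i\rho_i\mathcal E(G(y_i))$. Define
$$\varepsilon^\star(\lambda)=\inf\{\text{error of a feasible plan of cost at most }\lambda\}.$$

In a plan, a node of class $i$ is observed $\tau_{ij}/(\rho_is)$ times against class $j$, and $b_i/s$ times against nodes with known labels. The level $y_i$ is the accuracy it should reach. Differentiating (1) at $y$ gives
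$$G(y_i)\le b_i+\sum_j\tau_{ij}y_j/\rho_i,\tag{2}$$
which also holds trivially when $y_i=0$.

A *mixture* applies different plans to disjoint fractions of the nodes. Mixing preserves feasibility and averages costs and errors. Hence $\varepsilon^\star$ is convex, nonincreasing, and continuous on $(0,\infty)$. For fixed levels, the problem is linear in $(\rho_i,\tau_{ij},\rho_ib_i)$.

## 3 Lower Bounds

### 3.1 Any number of communities

**Theorem 1.** *For every diffuse design and every clustering algorithm,*
$$\liminf_{n\to\infty}\mathbb E[\varepsilon^\pi(n,T)]\ge\varepsilon^\star(\lambda).$$

The design may have hubs, short cycles, and no limiting structure. Section 4 shows that the bound is tight.

### 3.2 Two communities

For $K=2$ we have $F(x)=\mathbb E\tanh(x+\sqrt xZ)$ and $\mathcal E(x)=\mathbb P(Z>\sqrt x)$. Given $x,x'>0$, put $\Sigma=xF(x)+x'F(x')$. The corresponding *bipartite plan* is
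$$\rho=\frac{(x'F(x'),\,xF(x))}{\Sigma},\quad \tau_{12}=\frac{xx'}{\Sigma},\quad \tau_{11}=\tau_{22}=0,\quad b=0,\quad y=(F(x),F(x')).$$
For $0\le\nu\le1/2$, let $c_\nu(x)=(\nu-\mathcal E(x))_+/x$, with $c_\nu(0)=0$, and let
$$\mu(\nu)=\frac12\sup_{x,x'>0}\big[F(x')c_\nu(x)+F(x)c_\nu(x')\big].$$

**Theorem 2.** *Let $K=2$. Bipartite plans are feasible, and the infimum defining $\varepsilon^\star$ may be restricted to mixtures of two of them. Moreover,*
$$\varepsilon^\star(\lambda)=\max_{0\le\nu\le1/2}\big[\nu-\lambda\mu(\nu)\big],
\qquad 
\mathcal E(\lambda/2)-\frac\lambda4\le\varepsilon^\star(\lambda)\le\mathcal E(\lambda/2).$$

In particular, $1/2-\varepsilon^\star(\lambda)\sim\sqrt{\lambda/(4\pi)}$ as $\lambda\to0$. The detection threshold disappears without any adaptivity.

Let $x_\lambda$ be the largest solution of $x=\lambda F(x)$. Then $\mathcal E(x_\lambda)$ is the error of uniform sampling, in the following sense (Appendix B.3). No algorithm does better under uniform sampling. Conversely, this error is approached by sampling all pairs at the same rate, once an arbitrarily small share of the budget is given to a kernel.

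**Theorem 3.** *Let $K=2$. There is a $\lambda_c\in(2,4)$ such that*
$$\varepsilon^\star(\lambda)=\mathcal E(x_\lambda)\ \text{ for }\lambda\ge\lambda_c,
\qquad 
\varepsilon^\star(\lambda)<\mathcal E(x_\lambda)\ \text{ for }0<\lambda<\lambda_c.$$

Two effects compete. An observation helps a node in proportion to how well its partner is known, which favors pairing poorly known nodes with well-known ones. The convexity of $\mathcal E$ favors equal treatment. The theorem says that the balance tips exactly once.

**Corollary 4.** *Let $K=2$. Every adaptive sampling and clustering procedure, diffuse or not, satisfies $\liminf\mathbb E[\varepsilon^\pi(n,T)]\ge\varepsilon^\star(4\lambda)$.*

No such statement holds, with any constant, if the best design is replaced by uniform sampling.

## 4 Algorithms

The algorithm arranges $L$ copies of a plan along a line and connects nearby copies. The end copies receive extra observations against a kernel. Their accuracy then spreads along the line. All pairs are chosen before any outcome is seen.

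To classify the kernel we use Theorem 4 of Yun and Proutiere (2014). Suppose that $\ell$ nodes form a fixed number of communities of linear size, and that $T'$ observations are spread evenly over their pairs. If $(p-q)^2T'/(p\ell)\to\infty$, the trimming and spectral steps of their Spectral Partition algorithm misclassify $o(\ell)$ nodes with high probability.

Put $\kappa=(p-q)/(K\bar p(1-\bar p))$, which tends to zero. The *score* of an observation is $\xi=\kappa(\text{outcome}-\bar p)$.

**Algorithm 1 (Coupled Partition, CP).** The input is a feasible plan, a number $\eta>0$, and integers $J,r_0,L$. Set $a_{ij}=\tau_{ij}/\rho_i$ and $D=\max_i\sum_ja_{ij}$.

1. **Kernel.** Let $N_0=1$ if $T=o(n^2)$, and $N_0=\lceil1/(s\sqrt n)\rceil$ otherwise. Put $t_0=sN_0$. Choose a set $\mathcal K$ of $\ell=\lceil(nt_0)^{1/4}/t_0\rceil$ nodes and observe each of its pairs $N_0$ times. Cluster it spectrally, obtaining $\hat X_w$ for $w\in\mathcal K$.

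2. **Coupled design.** Split the other nodes into blocks $(i,z)$, $1\le z\le L$, of sizes $(\rho_i/L+o(1))n$. Set $b_{iz}=b_i+\eta$, and add $D$ to it if $z\le J$ or $z>L-r_0J$. For $v$ in block $(i,z)$, put
$$\bar t_{vw}=\begin{cases}b_{iz}/\ell&w\in\mathcal K,\\[3pt]\dfrac{L\tau_{ij}\mathbf 1_{|z-z'|\le J}}{(2J+1)\rho_i\rho_jn}&w\text{ in block }(j,z').\end{cases}$$
Independently for each pair, round $\bar t_{vw}/s$ to an adjacent integer $N_{vw}$ without changing its mean. Let $A_{vw}$ be the sum of the scores of $N_{vw}$ observations of the pair.

3. **Propagation.** For sets $S$ of non-kernel nodes and $v\notin\mathcal K\cup S$, put $m_v^0(S)=0$ and
$$\Xi_v^{r+1}(S)=\sum_{w\in\mathcal K}A_{vw}\hat X_w+\sum_{w\notin\mathcal K\cup S\cup\{v\}}A_{vw}\,m_w^r(S\cup\{v\}),\qquad m_v^{r+1}(S)=M\big(\Xi_v^{r+1}(S)\big).$$
With $r=r_0L+1$, give $v$ the label maximizing $u_k\cdot\Xi_v^r(\emptyset)$.

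**Theorem 5.** *For all $K$, $\lambda$ and $\delta>0$, the input of CP can be chosen so that its design is diffuse, respects the budget, and satisfies*
$$\limsup_{n\to\infty}\mathbb E[\varepsilon^{CP}(n,T)]\le\varepsilon^\star(\lambda)+\delta.$$
*The running time is polynomial in $n$ and $T$, with an exponent depending on $K,\lambda,\delta$. If $T=o(n^2)$, no pair is observed twice.*

For $K\ge5$, uniform sampling is conjectured to have a range of budgets where detection is possible but computationally hard (Decelle et al., 2011). By Theorems 1 and 5, the design problem has no such range.

## 5 Conclusion

We determined the optimal error of diffuse non-adaptive sampling with weak observations and showed that it can be approached efficiently. For two communities, the optimal design changes from bipartite to uniform at a single critical budget. We have located that budget only within $(2,4)$. Our results do not cover unequal community sizes, a fixed ratio $q/p<1$, or non-adaptive designs that observe single pairs $\Theta(T/n)$ times.

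## Appendix A. Lower Bounds

Constants $C$ do not depend on $n$, and matrix norms are Frobenius norms. Let $\mathbb P_0$ be the law under which outcomes are Bernoulli$(\bar p)$. An observation of $(v,w)$ has likelihood ratio $1+\xi X_v\cdot X_w$ with respect to $\mathbb P_0$, and
$$|\xi|\le\kappa,\quad \mathbb E_0\xi=0,\quad\mathbb E_0\xi^2=s,\quad\mathbb E[\xi\mid X]=sX_v\cdot X_w,\quad \mathbb E[\xi^2\mid X]=s(1+O(\kappa)).\tag{3}$$

### A.1 Proof of Theorem 1

In an *anchored design* $(t,b)$, the pair $(v,w)$ is observed $t_{vw}/s$ times. In addition, for each $k$, node $v$ is observed $b_v/(Ks)$ times against a reference node known to have label $k$.

**Proposition 6.** *Fix $D<\infty$, $\eta\in(0,1/3]$ and $\omega_n\to0$. Consider anchored designs with $b_v+\sum_wt_{vw}\le D$ and $t_{vw}\le\omega_n$. For each there is a feasible plan with one class per node, $\rho_v=1/n$, $\tau=t/n$ and reference weights $b_v+3\eta$, whose error exceeds the expected error of any algorithm by at most $o(1)$.*

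The $o(1)$ is uniform, because the statement applies to a worst sequence of designs.

To deduce the theorem, condition on the design. We may assume that $t_{vw}=sN_{vw}\le\omega_n$ for some $\omega_n\to0$. Call $v$ a *hub* if $\sum_wt_{vw}>D_0$. There are at most $(\lambda+o(1))n/D_0$ hubs. Reveal their labels.

For a non-hub $v$, let $N_v^k$ count its observations against hubs of label $k$. Add observations until it has $\max_kN_v^k$ against each label, and put $b_v=Ks\max_kN_v^k\le KD_0$. Each $sN_v^k$ has variance at most $D_0\omega_n$. Therefore
$$\mathbb Eb_v\le\sum_{w\text{ hub}}t_{vw}+o(1).$$

Replace the hubs by isolated nodes with fresh labels. Given the revealed labels, we obtain an anchored design from which the original data can be simulated. The error increases by at most the fraction of hubs. The plan of Proposition 6 has expected cost at most $\lambda+6\eta+o(1)$. By convexity of $\varepsilon^\star$,
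$$\liminf\mathbb E[\varepsilon^\pi(n,T)]\ge\varepsilon^\star(\lambda+6\eta)-\lambda/D_0.$$
Let $\eta\to0$ and $D_0\to\infty$. ∎

### A.2 Proof of Proposition 6

Keep each observation independently with probability $\theta$, and also observe $W_v=h_vX_v+\sqrt{h_v}Z_v$ for every $v$. Call the resulting data $\mathcal Y$. Let $X'$ be an independent sample from the posterior of $X$, and define
$$m_v=\mathbb E[X_v\mid\mathcal Y],\qquad Q_v(\theta,h)=\frac{\mathbb E|m_v|^2}{K-1},\qquad R_v(\chi,\chi')=\sum_wt_{vw}\chi_w\chi_w'^\top,$$
$$\operatorname{dev}(\theta,h)=\frac1n\sum_v\mathbb E\|R_v(X,X')-(tQ)_vI\|,$$
$$f(\theta,h)=\theta\Big(\frac12\sum_{v,w}t_{vw}+\sum_vb_v\Big)+\sum_vh_v-\frac{2}{K-1}I(X;\mathcal Y).$$
Symmetry under label permutations gives $\mathbb E[m_vm_v^\top]=Q_vI$. The standard derivative formulas for Gaussian channels (Guo et al., 2005; Payaró and Palomar, 2009) give
$$\partial_{h_v}f=Q_v,\qquad \partial_{h_w}Q_v=\frac{\mathbb E\|C_{vw}\|^2}{K-1}\ge0,\qquad C_{vw}=\operatorname{Cov}(X_v,X_w\mid\mathcal Y).\tag{4}$$
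Finally, put
$$\Psi_h(y)=\tfrac12y\cdot ty+(b+h)\cdot y-\sum_v\Gamma(y_v).$$
For $h\in[0,1]^n$ we have $\partial_v\Psi_h\le D+1-G(y_v)$. So $\Psi_h$ attains its maximum, and all maximizers lie in $[0,F(D+1)]^n$.

We use three lemmas, proved below.

**Lemma 7.** *Fix $H,\delta_0>0$. Let $h^\alpha\in[0,H]^n$, $0\le\alpha\le\delta_0$, satisfy $h^{\alpha'}\ge h^\alpha+(\alpha'-\alpha)\mathbf 1$ for $\alpha'\ge\alpha$. Then $\int_0^{\delta_0}\operatorname{dev}(\theta,h^\alpha)\,d\alpha\to0$, uniformly in $\theta$ and in the family.*

**Lemma 8.** *If $h\in[0,1]^n$ and $\operatorname{dev}(1,h)\to0$, the smallest expected fraction of wrong labels given $\mathcal Y$, with no permutation allowed, is*
$$\frac1n\sum_v\mathcal E\big(h_v+b_v+(tQ)_v\big)+o(1).$$

**Lemma 9.** *Uniformly in $h\in[0,1]^n$, $f(1,h)=\max\Psi_h+o(n)$.*

By Lemma 7, choose $h=h_0\mathbf 1$ with $h_0\in[\eta,2\eta]$ and $\operatorname{dev}(1,h)\to0$. Write $\Psi^+=\Psi_{3\eta\mathbf 1}$. Among its maximizers, let $y$ have the largest coordinate sum. These levels make the plan in the proposition feasible. Maximality also gives
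$$G(y_v)\ge3\eta+b_v+(ty)_v.\tag{5}$$

Let $U=\{v:Q_v(1,h)>y_v\}$ and $h'=h+\eta\mathbf 1_U$, and let $y'$ maximize $\Psi_{h'}$. Since $t\ge0$ and $h'\le3\eta\mathbf 1$,
$$\Psi^+(y\vee y')-\Psi^+(y)\ge\Psi^+(y')-\Psi^+(y\wedge y')\ge\Psi_{h'}(y')-\Psi_{h'}(y\wedge y')\ge0.$$
Thus $y\vee y'$ maximizes $\Psi^+$, which forces $y'\le y$. By (4) and Lemma 9,
$$\eta\sum_{v\in U}Q_v\le f(1,h')-f(1,h)\le\Psi_{h'}(y')-\Psi_h(y')+o(n)\le\eta\sum_{v\in U}y_v+o(n).$$
Hence $\sum_v(Q_v-y_v)_+=o(n)$. By Lemma 8, (5) and the uniform continuity of $\mathcal E$, every estimator based on $\mathcal Y$ has error at least $\frac1n\sum_v\mathcal E(G(y_v))-o(1)$ when no permutation is allowed.

Now let $\hat\sigma$ be an estimator that does not use $W$. For a permutation $\varpi$,
$$\sum_vW_v\cdot u_{\varpi(\hat\sigma_v)}=h_0\big(K\,|\{v:\varpi(\hat\sigma_v)=\sigma_v\}|-n\big)+O_{\mathbb P}(\sqrt n).\tag{6}$$
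Maximizing (6) therefore finds a permutation whose error is within $o_{\mathbb P}(1)$ of the best. The bound applies to the permuted estimator, which proves the proposition. ∎

### A.3 Proof of Lemma 7

*Fluctuations given the data.* Let $\bar R_v=R_v(m,m)$. Then
$$\mathbb E\big[\|R_v(X,X')-\bar R_v\|^2\mid\mathcal Y\big]
=\sum_{w,w'}t_{vw}t_{vw'}\big(\mathbb E[X_w\cdot X_{w'}\mid\mathcal Y]^2-(m_w\cdot m_{w'})^2\big),$$
and each bracket is at most $C\|C_{ww'}\|$. The entries of the matrix $t^2$ are at most $D\omega_n$ and sum to at most $D^2n$. By Cauchy–Schwarz,
$$\sum_v\mathbb E\|R_v(X,X')-\bar R_v\|^2\le C\Big(n\omega_n\sum_{w,w'}\mathbb E\|C_{ww'}\|^2\Big)^{1/2}.$$
The function $\alpha\mapsto\sum_vQ_v(\theta,h^\alpha)$ is nondecreasing with values in $[0,n]$. By (4), its derivative is almost everywhere at least $\sum\mathbb E\|C_{ww'}\|^2/(K-1)$. So the last display integrates to $o(n)$.

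*Fluctuations of the data.* It remains to compare $\bar R_v$ with $(tQ)_vI$. By polarization, it suffices to do so in the direction of a fixed unit vector $e$. Put
$$\zeta_w=\operatorname{Var}(e\cdot X_w\mid\mathcal Y)-(1-Q_w).$$
The sum $\sum_wt_{vw}((e\cdot X_w)^2-1)$ is $O(\sqrt{\omega_n})$ in $L^2$, and so is its conditional expectation. It therefore suffices to bound $\mathbb E\|t\zeta\|_1$. Since $\zeta$ is centered,
$$\mathbb E\|t\zeta\|_1=2\,\mathbb E\max_U(-\zeta\cdot t\mathbf 1_U).$$

Given $U$, form $U'$ by keeping each element with probability $\epsilon=\sqrt{\omega_n}$. Then $\mathbb E|U'|\le\epsilon n$ and $\mathbb E\|t\mathbf 1_{U'}/\epsilon-t\mathbf 1_U\|_1\le n\sqrt{D\epsilon}$. Some $U'$ meets three times both bounds. Truncating coordinates at $D$, we obtain a deterministic set $\mathcal A\subset[0,D]^n$, with $\log|\mathcal A|=o(n)$, that approximates every $t\mathbf 1_U$ within $o(n)$ in $\ell^1$.

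Fix $\delta\in(0,1)$. For $a\in\mathcal A$, introduce further observations
$$\tilde W_w=\delta a_w\,e\cdot X_w+\sqrt{\delta a_w}\,\tilde Z_w.$$
Let $g_a$ be the mutual information between $X$ and $\tilde W$ under the realized posterior given $\mathcal Y$. The data $(\mathcal Y,\tilde W)$ are less informative than the data at $h+\delta D\mathbf 1$. The I-MMSE formula thus gives
$$g_a\le\frac\delta2\sum_wa_w\operatorname{Var}(e\cdot X_w\mid\mathcal Y),\qquad 
\mathbb Eg_a\ge\frac\delta2\sum_wa_w\big(1-Q_w(\theta,h+\delta D\mathbf 1)\big).$$
Consequently,
$$-\zeta\cdot a\le\frac2\delta(\mathbb Eg_a-g_a)+D\sum_w\big[Q_w(\theta,h+\delta D\mathbf 1)-Q_w(\theta,h)\big].$$
Along $h=h^\alpha$, the last term integrates to at most $\delta D^2n$, by monotonicity and telescoping. As $\delta$ is arbitrary, it remains to show that $\mathbb E\max_{a\in\mathcal A}(\mathbb Eg_a-g_a)=o(n)$.

We have $g_a=\mathbb E[\mathcal L_0-\mathcal L_a\mid\mathcal Y]$, where $\mathcal L_a=\log\sum_\chi e^{\mathcal H(\chi)}-\mathcal H(X)$ and
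$$\mathcal H(\chi)=\sum_j\log\big(1+\xi_jS_j(\chi)\big)+\sum_v\Big[W_v\cdot\chi_v+\tilde W_v\,e\cdot\chi_v-\tfrac12\delta a_v(e\cdot\chi_v)^2\Big].$$
Here $S_j(\chi)$ is the inner product of the vectors at the two ends of observation $j$, and $\xi_j=0$ if the observation is discarded.

Given $X$, the function $\mathcal L_a$ is $C$-Lipschitz in each of the independent variables $\xi_j,W_v,\tilde W_v$. These are bounded, or Gaussian with bounded variance, and their variances sum to $O(n)$.

Changing one label changes $\mathbb E[\mathcal L_a\mid X]$ by $O(1)$. Indeed, it affects at most $D/s$ scores. Each can be coupled to move by at most $\kappa(p-q)=Ks$ in expectation, and each contributes $O(s)$ to $\mathbb E[\mathcal H(X)\mid X]$. The Gaussian terms change by $O(1)$.

Exposing first the labels and then the other variables, the martingale method gives
$$\log\mathbb Ee^{\gamma(\mathcal L_a-\mathbb E\mathcal L_a)}\le Cn\gamma^2\qquad(|\gamma|\le1).$$
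By Jensen and Cauchy–Schwarz, such a bound also holds for $g_a$ when $|\gamma|\le1/2$. Hence
$$\mathbb E\max_a(\mathbb Eg_a-g_a)\le\frac{\log|\mathcal A|}{\gamma}+Cn\gamma,$$
which is $o(n)$ if $\gamma\to0$ slowly enough. ∎

### A.4 Proof of Lemma 8

Put $\phi(\chi,\chi')=\|R_v(\chi,\chi')-(tQ)_vI\|$. By Markov's inequality, it suffices to treat a sequence of nodes $v$ with $\mathbb E\phi(X,X')\to0$. Passing to a subsequence, assume that $h_v+b_v+(tQ)_v\to x$.

Let $\langle\cdot\rangle$ denote averages over independent samples from the posterior given the data not involving $v$. Under $\mathbb P_0$, let the data at $v$ be independent pure noise, with $W_v=\sqrt{h_v}Z_v$. Their likelihood ratio is
$$L(\chi)=e^{W_v\cdot\chi_v-(K-1)h_v/2}\prod_j(1+\xi_j\chi_v\cdot\chi_{w_j}),$$
where $w_j$ is the other end of observation $j$, possibly a reference node. By Bayes' rule,
$$\mathbb E\phi(X,X')=\mathbb E\Big\langle\phi(\chi,\chi')\,\mathbb E_0\frac{L(\chi)L(\chi')}{\langle L\rangle}\Big\rangle.$$
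By Cauchy–Schwarz, the inner expectation is at least $\big(\mathbb E_0\sqrt{L(\chi)L(\chi')}\big)^2$. This is bounded away from zero, since there are at most $D/s$ observations and each contributes a factor $1-O(s)$. Hence $\mathbb E\langle\phi\rangle\to0$.

Let $\hat m=\langle\chi\rangle$. By bilinearity and Jensen, $R_v(\chi,\hat m)$ and $R_v(\hat m,\hat m)$ are also within $o(1)$ of $(tQ)_vI$ in $L^1$.

Fix $\chi_v=u_k$. Let $\bar L_k$ be the average of $L$ over the other labels, and let $\tilde L_k$ be its value when they are replaced by $\hat m$. For bounded $\chi,\chi'$ with $\chi_v=\chi'_v=u_k$, (3) gives
$$\mathbb E_0[L(\chi)L(\chi')]=\exp\big((K-1)(h_v+b_v)+u_k^\top R_v(\chi,\chi')u_k+O(s)\big).$$
The exponent is bounded. Expanding the square therefore shows that $\mathbb E\,\mathbb E_0(\bar L_k-\tilde L_k)^2\to0$.

Under $\mathbb P_0$, a second-order expansion gives
$$\log\tilde L_k=u_k\cdot\Big(W_v+\sum_j\xi_j\hat m_{w_j}\Big)-\frac{(K-1)x}2+o_{\mathbb P}(1).$$
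The vector in parentheses has conditional covariance $(h_v+b_v)I+R_v(\hat m,\hat m)$. By Lindeberg's theorem it converges to $N(0,xI)$. Second moments are bounded, so the optimal success probability $\frac1K\mathbb E\,\mathbb E_0\max_k\bar L_k$ converges to
$$\frac1K\mathbb E\max_ke^{\sqrt x\,u_k\cdot Z-(K-1)x/2}=1-\mathcal E(x).\qquad∎$$

### A.5 Proof of Lemma 9

The derivative of $I(X;\mathcal Y)$ in $\theta$ is the sum, over $j$, of the information in observation $j$ given the other data. One observation changes the posterior weights by a factor $1+O(\kappa)$. Taylor expansion therefore shows that this information is $\frac s2\big(\mathbb E\operatorname{Var}(S_j(X)\mid\mathcal Y)+O(\kappa)\big)$. Also $\mathbb ES_j(X)^2=K-1$, and
$$s\sum_jS_j(X)S_j(X')=\frac12\sum_vX_v^\top R_v(X,X')X_v'+\sum_vb_vX_v\cdot X'_v.$$
It follows that
$$\partial_\theta f=\tfrac12Q\cdot tQ+b\cdot Q+O(n\operatorname{dev})+o(n).$$
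Moreover, $f(0,h)=\sum_v\psi(h_v)$ with $\psi(x)=\int_0^xF$. Young's inequality reads $\psi(x)+\Gamma(y)\ge xy$, with equality when $y=F(x)$.

Let $\Lambda:[0,1]^n\to[0,C]^n$ be Lipschitz and nondecreasing. For $0\le\alpha\le\delta_0$, solve
$$\dot h^\alpha(r)=\Lambda\big(Q(1-r,h^\alpha(r))\big),\qquad h^\alpha(0)=h+\alpha\mathbf 1.$$
The right side is nondecreasing in $h^\alpha$. So the solutions are ordered in $\alpha$, and their differences do not decrease with $r$. Lemma 7 thus applies at each $r$. By Fubini, for some $\alpha$,
$$f(1,h+\alpha\mathbf 1)=\sum_v\psi(h_v^\alpha(1))+\int_0^1\Big[\tfrac12Q\cdot tQ+b\cdot Q-\Lambda(Q)\cdot Q\Big]dr+o(n).\tag{7}$$
The left side lies between $f(1,h)$ and $f(1,h)+\delta_0n$.

For the lower bound, let $y$ maximize $\Psi_h$ and take $\Lambda(Q)=b+\frac12t(Q+y)$. Young's inequality bounds the first sum in (7) below by $(h+\int\Lambda)\cdot y-\sum\Gamma(y_v)$. All terms containing $Q$ then cancel, leaving $\Psi_h(y)$.

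For the upper bound, take $\Lambda_v(Q)=(x_v-h_v)_+$, where $y_v=\min(Q_v,F(D+1))$ and $x_v=G(y_v)$. Along the path $Q_v\ge F(h_v)$, so $x_v\ge h_v$ and $h^\alpha(1)=\alpha\mathbf 1+\int x$. Since $\psi$ is convex and $1$-Lipschitz, the right side of (7) is at most
$$\delta_0n+o(n)+\int_0^1\Big[\tfrac12Q\cdot tQ+(b+h)\cdot Q-x\cdot(Q-y)-\sum_v\Gamma(y_v)\Big]dr.$$
Replacing $Q$ by $y$ in the first two terms decreases them by at most $(D+1)\sum_v(Q_v-y_v)=x\cdot(Q-y)$. So the integrand is at most $\Psi_h(y)\le\max\Psi_h$. Let $\delta_0\to0$. ∎

## Appendix B. Two Communities

For $K=2$, a Gaussian change of measure in the formulas for $F$ and $F'$ gives
$$1-F(x)=e^{-x/2}\,\mathbb E\operatorname{sech}(\sqrt xZ),\qquad F'(x)=e^{-x/2}\,\mathbb E\operatorname{sech}^3(\sqrt xZ).\tag{8}$$
Also $-\mathcal E'(x)=e^{-x/2}/\sqrt{8\pi x}$. Thus $F$ is strictly concave with $F'(0)=1$, and $\mathcal E$ is convex.

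### B.1 Proof of Theorem 2

*Feasibility.* Concavity gives $G(z)\le zx/F(x)$ on $[0,F(x)]$. For a bipartite plan and $z=(\alpha F(x),\alpha'F(x'))\le y$, it follows that
$$\Psi(y)-\Psi(z)\ge\tau_{12}F(x)F(x')\Big[1-\alpha\alpha'-\frac{1-\alpha^2}2-\frac{1-\alpha'^2}2\Big]\ge0.$$

*Lower bound.* Letting $x'\to\infty$ in the definition of $\mu$ gives $c_\nu\le2\mu(\nu)$. For any feasible plan, put $x_i=G(y_i)$. By (2) and the symmetry of $\tau$,
$$\nu-\text{error}\le\sum_i\rho_ix_ic_\nu(x_i)\le\sum_i\rho_ib_ic_\nu(x_i)+\sum_{i,j}\tau_{ij}F(x_j)c_\nu(x_i)\le\mu(\nu)\cdot\text{cost}.$$
Hence $\varepsilon^\star(\lambda)\ge\nu-\lambda\mu(\nu)$.

*Attainment.* Let $\varepsilon^b$ be the infimum over mixtures of bipartite plans. Two plans suffice, since the mixing weights obey only a normalization and a cost constraint. Bipartite plans can have arbitrarily small cost. So $\varepsilon^b$ is a convex nonincreasing function from $(0,\infty)$ to $[0,1/2]$.

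Take a supporting line at $\lambda$, with slope $-\mu\le0$ and intercept $\nu\in[0,1/2]$. Every bipartite plan lies on or above it, which means
$$F(x')\frac{\nu-\mathcal E(x)}x+F(x)\frac{\nu-\mathcal E(x')}{x'}\le2\mu.$$
Letting $x'\to\infty$ gives $c_\nu\le2\mu$, so the inequality survives taking positive parts. Thus $\mu(\nu)\le\mu$, and
$$\varepsilon^\star(\lambda)\le\varepsilon^b(\lambda)=\nu-\lambda\mu\le\nu-\lambda\mu(\nu)\le\varepsilon^\star(\lambda).$$

*The two-sided estimate.* The one-class plan with $\tau=0$, $b=\lambda/2$ and $y=F(b)$ is feasible, which gives the upper bound. Since $Fc_\nu\le1/2$, the two terms defining $\mu(\nu)$ have product at most $1/4$. Hence $2\mu(\nu)\le\sup c_\nu+1/2$. Take for $\nu$ the intercept of the tangent to $\mathcal E$ at $\lambda/2$. Then $\sup c_\nu=|\mathcal E'(\lambda/2)|$, which gives the lower bound. ∎

### B.2 Proof of Theorem 3

For $\lambda\le1$ we have $x_\lambda=0$, and Theorem 2 gives the strict inequality. Parametrize the other budgets by the increasing function $\lambda(z)=z/F(z)$, $z>0$. Call $z$ *good* if $\varepsilon^\star(\lambda(z))=\mathcal E(z)$. The inequality $\le$ always holds, by the bipartite plan with $x=x'=z$.

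**Step 1: a criterion.** Put
$$\beta(z)=\frac{zF'(z)}{F(z)}\in(0,1),\qquad \nu(z)=\mathcal E(z)+\frac{z|\mathcal E'(z)|}{1-\beta(z)},\qquad P_\nu(x)=\frac{\nu-\mathcal E(x)}{\lambda(x)}.$$
Then $Fc_\nu=(P_\nu)_+$, and $P_\nu'(x)$ has the sign of $\nu(x)-\nu$.

By Theorem 2, $z$ is good exactly when $\mu(\nu)=P_\nu(z)$ for some $\nu\in[0,1/2]$. In that case $z$ maximizes $P_\nu$, so $\nu=\nu(z)$. Thus $z$ is good if and only if $\nu=\nu(z)\le1/2$ and
$$F(x')c_\nu(x)+F(x)c_\nu(x')\le2P_\nu(z)\qquad\text{for all }x,x'>0.\tag{9}$$
Define
$$A_z(r)=\int_1^r\frac{F'(zu)}{F'(z)}\,du,\qquad B_z(r)=\int_1^r\frac{\mathcal E'(zu)}{\mathcal E'(z)}\,du.$$
With $x=zr$, $x'=zr'$ and $(\beta,A,B)=(\beta(z),A_z,B_z)$, inequality (9) becomes
$$(1+\beta A(r))_+\frac{(1+(1-\beta)B(r'))_+}{r'}+(1+\beta A(r'))_+\frac{(1+(1-\beta)B(r))_+}{r}\le2.\tag{10}$$

**Step 2: $A_z(r)$, $B_z(r)$ and $\beta(z)$ are nonincreasing in $z$.** We have
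$$\mathbb E\operatorname{sech}^3(e^{t/2}Z)=\sqrt{2/\pi}\int_{\mathbb R}\operatorname{sech}^3(e^{t/2+a})\,e^{a-e^{2a}/2}\,da.$$
The integrand is jointly log-concave, and marginals of log-concave functions are log-concave (Prékopa, 1973). By (8), $F'(e^t)$ is log-concave in $t$. The same is immediate for $-\mathcal E'(e^t)$.

Hence the integrands defining $A_z$ and $B_z$ are nonincreasing in $z$ for $u>1$, and nondecreasing for $u<1$. This proves the claim for $A_z$ and $B_z$. For $\beta$, use $A_z(0)=-1/\beta(z)$.

**Step 3: if $z>1$ and $\nu(z)\le1/2$, only $r\le1\le r'$ needs checking.** On $[1,\infty)$, the functions $\mathcal E$, $x|\mathcal E'(x)|$ and $\beta$ are nonincreasing. Hence so is $\nu(\cdot)$.

On $(0,1]$ we have $\nu(x)\ge\mathcal E(x)+kx|\mathcal E'(x)|$, where $k=1/(1-\beta(1))$. The right side has derivative $|\mathcal E'(x)|(k(1-x)/2-1)$, so its minimum is at an endpoint. Therefore $\nu(x)\ge\min(1/2,\nu(1))\ge\nu(z)$.

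It follows that $P=P_{\nu(z)}$ is nondecreasing up to $z$ and nonincreasing afterwards. The left side of (9) equals
$$P(x)_+\frac{F(x')}{F(x)}+P(x')_+\frac{F(x)}{F(x')}.$$
If $x$ and $x'$ lie on the same side of $z$, move both towards $z$ with $F(x')/F(x)$ fixed, until one reaches $z$. The expression does not decrease.

**Step 4: a comparison.** Fix $r\le1\le r'$. Suppose that (10) holds for $(\beta,A,B)$, where $0\le\beta\le1$, both $A(u)$ and $B(u)$ have the sign of $u-1$, and $B(u)\le u-1$. We claim that it holds for every $(\beta',A',B')$ with $0\le\beta'\le\beta$, $A'\le A$ and $B'\le B$.

As a function of $\beta$, each term in (10) is a product of two nonnegative convex functions that are monotone in the same direction. So the left side is convex in $\beta$. At $\beta=0$ it is at most $2$, because $B(u)\le u-1$. It is therefore at most $2$ at $\beta'$. Decreasing $A$ and $B$ cannot increase it, which proves the claim.

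The functions $A_z,B_z$ meet these hypotheses. By Steps 2–4, if $z>1$ is good, then so is every larger number.

**Step 5: $z=3$ is good.** Let $E(r)=\int_1^re^{-3(u-1)/2}du$. Both $e^{x/2}F'(x)$ and $e^{x/2}|\mathcal E'(x)|$ decrease, so $A_3,B_3\le E$. As $E(0)<-2$, we get $\beta(3)<1/2$. Hence $\nu(3)\le\mathcal E(3)+6|\mathcal E'(3)|<1/2$.

Next,
$$1+\tfrac12E(r)\le\frac{\sqrt2\,r}{\sqrt{1+r^2}}.$$
Indeed, the two sides agree at $r=1$. Their derivatives are $\frac12(e^{r-1})^{-3/2}$ and $\frac12((1+r^2)/2)^{-3/2}$, and $e^{r-1}-(1+r^2)/2$ has the sign of $r-1$.

For $(\beta,A,B)=(1/2,E,E)$, the left side of (10) is therefore at most
$$\frac{2(r+r')}{\sqrt{(1+r^2)(1+r'^2)}}\le2.$$
By Steps 3 and 4, $z=3$ is good. By (8), $\lambda(3)\le3/(1-e^{-3/2})<4$.

**Step 6: no $z\le4/3$ is good.** At $(r,r')=(1-\epsilon,1+\epsilon)$, the left side of (10) equals
$$2+\epsilon^2\big[2\beta+2\beta^2+\beta A_z''(1)+(1-\beta)B_z''(1)\big]+o(\epsilon^2).$$
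Here $B_z''(1)=-(1+z)/2$. Also $A_z''(1)\ge-(1+z)/2$, because
$$\sqrt{2\pi x}\,e^{x/2}F'(x)=\int_{\mathbb R}\operatorname{sech}^3(u)\,e^{-u^2/(2x)}\,du$$
increases with $x$. A good $z$ therefore satisfies $2\beta+2\beta^2\le(1+z)/2$.

Using $\operatorname{sech}u\ge e^{-u^2/2}$ in (8),
$$F(4/3)\le1-e^{-2/3}\sqrt{3/7}<2/3,\qquad F'(4/3)\ge e^{-2/3}/\sqrt5>0.229.$$
So $\lambda(4/3)>2$ and $\beta(4/3)>0.45$. For $z\le4/3$, Step 2 gives $2\beta+2\beta^2>1.3>7/6$, so $z$ is not good.

The set of good $z$ is closed, by continuity. It is therefore $[z_c,\infty)$ for some $z_c\in(4/3,3]$. Take $\lambda_c=\lambda(z_c)$. ∎

### B.3 The error of uniform sampling

Under uniform sampling, $\sum_wt_{vw}$ has mean $\lambda+o(1)$ and variance $O(s)$. Take $D_0=\lambda+\eta$ in A.1. With high probability there are $o(n)$ hubs, and $\sum_vb_v=o(n)$. Let $\bar x$ be the average of $G(y_v)$ in the plan of Proposition 6. By (2) and Jensen,
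$$\bar x\le3\eta+o(1)+(\lambda+\eta)F(\bar x),$$
and the error of the plan is at least $\mathcal E(\bar x)$. Letting $n\to\infty$ and then $\eta\to0$ gives the lower bound $\mathcal E(x_\lambda)$.

Conversely, apply Lemma 10 below to a single block with $\tau=\lambda-3\eta$ and reference weight $\eta$. The recursion $x\mapsto\eta+(\lambda-3\eta)F(x)$ converges to its unique fixed point, which is at least $x_{\lambda-3\eta}$. Let $\eta\to0$.

### B.4 Proof of Corollary 4

Pass to a subsequence along which the expected error tends to its lower limit $\epsilon$. We may assume $\epsilon<1/2$. Align the output by (6), using Gaussian observations of strength $\eta$, and let $\epsilon_v$ be the resulting error probability at $v$.

Compare the law of the labels and data with the law in which the data are generated after flipping $\sigma_v$. Each observation at $v$ contributes $(2+o(1))s$ to the divergence, and $W_v$ contributes $2\eta$. If $N_v$ counts the observations at $v$, data processing gives
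$$KL(\epsilon_v,1-\epsilon_v)\le(2+o(1))s\,\mathbb EN_v+2\eta.$$
Average over $v$, use convexity, and let $\eta\to0$. With $m=1-2\epsilon$ and $g=\log\frac{1+m}{1-m}$, we get $mg\le2\lambda$.

Write $\epsilon=\mathcal E(x)$. There are feasible plans with this error and costs $2x$ and $x/F(x)$. Linear estimation gives $F(x)\ge x/(1+x)$. So it suffices to prove that $\min(2x,1+x)\le2mg$.

We have $m=\mathbb P(|Z|\le\sqrt x)$. Comparing a square with its inscribed disc gives $1-m^2\le e^{-x/2}$.

If $x\le1$, concavity gives $m\ge0.68\sqrt x$. Also $dg/d\sqrt x=4e^{-x/2}/(\sqrt{2\pi}(1-m^2))>1.5$. Hence $mg\ge x$.

If $x\ge1$, then $m\ge0.68$, and
$$2mg-x\ge2mg+2\log(1-m^2)\ge2m^2+\frac{m^4}3+\frac{2m^6}{15}>1.\qquad∎$$

## Appendix C. Coupled Partition

### C.1 Proof of Theorem 5

Define $x_{iz}^0=0$ and
$$x_{iz}^{r+1}=b_{iz}+\frac1{2J+1}\sum_j\ \sum_{\substack{1\le z'\le L\\|z'-z|\le J}}a_{ij}F(x_{jz'}^r).$$

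**Lemma 10.** *Fix $r\ge1$. Let $v$ be in block $(i,z)$, and condition on all labels and all data not involving $v$. The law of $\Xi_v^r(S)$ approaches $N(x_{iz}^rX_v,x_{iz}^rI)$ in probability, uniformly over $v$ and over sets $S$ of bounded size.*

**Lemma 11.** *If the plan is feasible and $J\ge D/\eta$, there is an $r_0$, independent of $L$, such that $x_{iz}^{r_0L+1}\ge G(y_i)$ for all $i,z$.*

By continuity of $\varepsilon^\star$, choose a feasible plan with cost $\lambda'<\lambda$ and error at most $\varepsilon^\star(\lambda)+\delta$. Take $\eta=(\lambda-\lambda')/4$, then $J$ and $r_0$ as in Lemma 11, and then $L$ so large that
$$\lambda'':=\lambda'+2\eta+2D(r_0+1)J/L<\lambda.$$

We have $t_0\to0$ and $nt_0\to\infty$. Hence $\ell=o(n)$, $\ell t_0\to\infty$ and $\ell^2N_0=o(T)$. The kernel is thus classified with $o(\ell)$ errors at negligible cost.

Step 2 uses at most $(\lambda''+o(1))n/(2s)$ observations on average. By Chebyshev's inequality, the budget is exceeded with vanishing probability. On that event we sample nothing. The design is diffuse because $sN_{vw}\le\bar t_{vw}+s\to0$ and $t_0\to0$. If $T=o(n^2)$, then $\bar t_{vw}/s=O(1/(\ell s))\to0$, so no pair is repeated.

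By the two lemmas, a node of block $(i,z)$ is misclassified with probability at most $\mathcal E(G(y_i))+o(1)$. Averaging gives the error bound. The recursion has constant depth $r$ and takes $O(n^{r+1})$ operations. ∎

### C.2 Proof of Lemma 10

The algorithm is equivariant under permutations of the labels. We may therefore align $\hat X$ with $X$ on the kernel, using only the kernel's labels and data.

Given the labels, the $A_{vw}$ are independent. By (3), they have means $\bar t_{vw}X_v\cdot X_w$, variances $(1+o(1))\bar t_{vw}$ and fourth moments $o(\bar t_{vw})$. For non-kernel $v$, the sum $\sum_w\bar t_{vw}$ is bounded. The message $m_w^r(S)$ uses no data involving $S$.

We first show that, uniformly over $v'\ne v$ and bounded $S$,
$$\mathbb E|m_v^r(S)-m_v^r(S\cup\{v'\})|^2\to0.\tag{11}$$
This is trivial for $r=0$. Since $M$ is Lipschitz, the left side at depth $r+1$ is at most
$$C\bar t_{vv'}+C\sum_w\bar t_{vw}\,\mathbb E|m_w^r(S\cup\{v\})-m_w^r(S\cup\{v,v'\})|^2,$$
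so (11) follows by induction.

Now assume the lemma at depth $r$, and write $m_w=m_w^r(S\cup\{v\})$. For $w\ne w'$, (11) lets us delete $w'$ from the computation of $m_w$. The induction hypothesis at $w'$ then shows that $(X_w,m_w)$ and $(X_{w'},m_{w'})$ are asymptotically independent. For $w$ in block $(j,z')$, both $\mathbb E[m_wX_w^\top]$ and $\mathbb E[m_wm_w^\top]$ tend to $F(x_{jz'}^r)I$.

Put $m_w=\hat X_w$ on the kernel. Chebyshev's inequality and the accuracy of $\hat X$ give
$$\sum_w\bar t_{vw}m_wX_w^\top\to x_{iz}^{r+1}I,\qquad\sum_w\bar t_{vw}m_wm_w^\top\to x_{iz}^{r+1}I$$
in probability. For $r=0$ these limits hold directly, as only kernel terms remain. They identify the conditional mean and covariance of $\Xi_v^{r+1}(S)$. Lyapunov's central limit theorem completes the induction. ∎

### C.3 Proof of Lemma 11

Consider an auxiliary recursion on $\mathbb Z$. Fix $Y_{iz}^r=y_i$ for $z\le0$. For $z\ge1$, put $Y_{iz}^0=0$ and
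$$Y_{iz}^{r+1}=\min\Big\{y_i,\ F\Big(b_i+\eta+\sum_ja_{ij}\bar Y_{jz}^r\Big)\Big\},$$
where the bar denotes the average over positions $z-J,\dots,z+J$. The iterates are nondecreasing in $r$ and nonincreasing in $z$. Let $Y$ be their limit. We show that $Y_{iz}=y_i$ everywhere.

Put $Y_{i\infty}=\lim_{z\to\infty}Y_{iz}$, $e_i=y_i-Y_{i\infty}$ and $d_{iz}=Y_{i,z-1}-Y_{iz}$, so that $\sum_zd_{iz}=e_i$. If $d_{iz}>0$, then $Y_{iz}<y_i$, and therefore $G(Y_{iz})=b_i+\eta+\sum_ja_{ij}\bar Y_{jz}$. Since $G$ increases,
$$\Gamma(y_i)-\Gamma(Y_{i\infty})\ge\sum_zd_{iz}\Big(b_i+\eta+\sum_ja_{ij}\bar Y_{jz}\Big).$$

Let $U$ be uniform on $\{-J,\dots,J\}$. Then
$$\bar Y_{jz}=Y_{j\infty}+\sum_{z'}d_{jz'}\mathbb P(U<z'-z),\qquad \mathbb P(U<z'-z)+\mathbb P(U<z-z')\ge1-\frac1{2J+1}.$$
Multiply the previous inequality by $\rho_i$, sum over $i$, and use the symmetry of $\tau$. This gives
$$\sum_i\rho_i\big[\Gamma(y_i)-\Gamma(Y_{i\infty})\big]\ge\sum_i\rho_i(b_i+\eta)e_i+\sum_{i,j}\tau_{ij}\Big[e_iY_{j\infty}+\frac12\Big(1-\frac1{2J+1}\Big)e_ie_j\Big].$$
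Feasibility (1), applied at $(Y_{i\infty})_i$, bounds the left side above by
$$\sum_i\rho_ib_ie_i+\sum_{i,j}\tau_{ij}\big[e_iY_{j\infty}+\tfrac12e_ie_j\big].$$
Hence
$$\eta\sum_i\rho_ie_i\le\frac{\sum_{i,j}\tau_{ij}e_ie_j}{2(2J+1)}\le\frac{D}{2(2J+1)}\sum_i\rho_ie_i.$$
As $J\ge D/\eta$, we conclude that $e=0$.

By (2), $b_i+\eta+\sum_ja_{ij}y_j>G(y_i)$. So there is a finite $r_0$ with $Y_{i1}^{r_0}=y_i$ for all $i$. This computation involves only positions up to $1+r_0J$.

Return to the finite chain, whose iterates are nondecreasing in $r$. Call position $z$ *done* once $x_{iz}^r\ge G(y_i)$ for all $i$. By (2), the positions $z\le J$ and $z>L-r_0J$ are done after one step. If all positions up to $z$ are done and $J\le z<L-r_0J$, comparison with the auxiliary recursion shows that $z+1$ is done $r_0$ steps later. Thus every position is done after $r_0L+1$ steps. ∎
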